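# Minimax Rates for Haplotype Assembly of Arbitrary Diploids and Polyploids from Uniformly Sampled Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Hashemi, Zhu and Vikalo formulated the assembly of $k$ haplotypes from $n$ noisy reads as a tensor decomposition. Their guarantees require an incoherent, well-conditioned data matrix and many SNPs per read. They deteriorate when two haplotypes are similar and do not apply to linearly dependent haplotypes.

**Results:** We remove these conditions, keeping the model of uniform sampling and symmetric errors. Let $C_{\rm seq}$ be the coverage, $C_{\rm snp}$ the expected number of SNPs per read, and $r=\lfloor\log_2k\rfloor+1$. For fixed ploidy, a known sampling rate and a fixed known error rate below $3/4$, we give a polynomial time algorithm whose expected fraction of wrong alleles is, for every set of haplotypes,
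$$O\left(e^{-cC_{\rm seq}}+\frac1{C_{\rm seq}C_{\rm snp}}+\frac1{n^{1/r}C_{\rm snp}}\right)$$
with a constant $c>0$. If there are at least $r$ SNPs and the sampling rate is at most $1/2$, a sharper form of this bound is matched term by term by a lower bound for all estimators. The match is up to constants, including those in the exponents.

**Conclusion:** In this model, haplotypes can be assembled accurately without any separation between them, even from reads too short to be clustered.

**Keywords:** Haplotype assembly, Polyploids, Minimax rate, Matrix completion

## Background

A $k$-ploid organism carries $k$ versions of each chromosome. The alleles that one version has at the single nucleotide polymorphism (SNP) sites form a haplotype. A sequencing read reveals a few alleles of one haplotype, with errors and without identifying that haplotype. Assembly is the problem of recovering all $k$ haplotypes from the reads. It is usually assessed by the correct phasing rate (CPR) and the minimum error correction (MEC) score.

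Hashemi, Zhu and Vikalo [1] proposed AltHap, which factors an unfolded tensor of $n$ reads over $m$ sites. Let $\overline{\mathbf M}$ be the complete, error-free unfolding, with incoherence $\mu$ and condition number $\kappa$, and let $p_e$ be the error rate. Their main theorem assumes
$$C_{\rm snp}\gtrsim\max\left\{(\mu^4k^{14}\kappa^{12}C_{\rm seq})^{1/3},\ p_ek^2\kappa^6\right\}\tag{1}$$
and bounds the error in estimating $\overline{\mathbf M}$ by a quantity proportional to $\kappa^4$. Bounds on MEC and CPR are deduced from it. However, $\kappa$ is large when two haplotypes are similar. The matrix can also be rank deficient when they are far apart, for example when a tetraploid carries two haplotypes and their two reciprocal recombinants.

Sharper results are known under structural assumptions. Two complementary haplotypes are treated by alternating minimization in [2], and exact recovery thresholds for that case appear in [3, 4]. Work on bipartite block models [5, 6] and unbalanced matrices [7] shows that one side of a matrix can be learned when the other cannot, given separated communities or a spectral gap. Without separation, the least squares estimator of Gao, Lu, Ma and Zhou [8] estimates $\overline{\mathbf M}$ with mean squared error $O(1/C_{\rm snp}+1/C_{\rm seq})$ for fixed $k$ and $p_e$. For reads of bounded length, this bound does not vanish at any coverage. Population recovery [9, 10] also allows arbitrary strings, but seeks them exactly, which is impossible at bounded coverage. The closest analogue of our result is the separation-free minimax rate for Gaussian mixtures due to Doss, Wu, Yang and Zhou [11]. It consists of a subspace term and a higher-moment term.

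In this paper, we determine the worst-case phasing error in the model of [1], up to constants depending on $k$ and $p_e$, and attain it with an algorithm that we call PeelHap. Condition (1) and the factors $\mu$ and $\kappa$ disappear. The sum $1/C_{\rm snp}+1/C_{\rm seq}$ is replaced by the product of its terms, together with an exponentially small term and a term of order $1/(n^{1/r}C_{\rm snp})$. To our knowledge, this rate was not previously known, even without a limit on computation.

## Methods

### Problem formulation

We write $[m]=\{1,\dots,m\}$, use natural logarithms, and denote Hamming distance by $d_H$. For a matrix $\mathbf B$, let $\|\mathbf B\|_{\infty\to1}$ be the maximum of $\mathbf u^\top\mathbf B\mathbf w$ over vectors with entries $\pm1$.

Let $k\ge2$, and let $\mathbf H\in\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}^{k\times m}$ have arbitrary rows $\mathbf h_1,\dots,\mathbf h_k$, possibly repeated. The $n$ reads are independent. Read $i$ has a uniformly random origin $z_i\in[k]$ and covers each site independently with probability $p\in(0,1]$. At each covered site $j$, independently, it reports $R_{ij}=h_{z_ij}$ with probability $1-p_e$ and each other letter with probability $p_e/3$. Throughout, $k$, $p$ and $p_e<3/4$ are known. Put
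$$C_{\rm seq}=np,\qquad C_{\rm snp}=mp,\qquad\theta=1-\tfrac43p_e,\qquad r=\lfloor\log_2k\rfloor+1.$$

With $\pi$ ranging over permutations of $[k]$, define
$$d(\mathbf H,\mathbf H')=\min_\pi\max_a d_H(\mathbf h_a,\mathbf h'_{\pi(a)}),\qquad\bar d(\mathbf H,\mathbf H')=\min_\pi\frac1k\sum_a d_H(\mathbf h_a,\mathbf h'_{\pi(a)}).$$
Both satisfy the triangle inequality, and $\bar d\le d$. Let $D_i(\mathbf h)$ count the covered sites at which read $i$ disagrees with $\mathbf h$. An estimate $\hat{\mathbf H}$ has
$$\mathrm{CPR}=1-\bar d(\hat{\mathbf H},\mathbf H)/m,\qquad\mathrm{MEC}=\sum_i\min_aD_i(\hat{\mathbf h}_a).$$

Encoding the letters as standard basis vectors turns $\mathbf H$ into $\overline{\mathbf V}\in\{0,1\}^{4m\times k}$. Then $\overline{\mathbf M}=\mathbf U\overline{\mathbf V}^\top$, where row $i$ of $\mathbf U$ indicates $z_i$.

### The PeelHap algorithm

PeelHap builds a list of candidates whose length is bounded in terms of $k$, and then selects one by pairwise tests. Set
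$$\lambda=10^{-5}k^{-2},\qquad T=k\lceil2\log(1/\lambda)\rceil,\qquad\varepsilon=\Big\lceil4\sqrt{T/\lambda^3}\Big\rceil^{-1},\qquad N=\lfloor n/(4T)\rfloor.$$
Form $2T$ disjoint batches of $N$ reads, and reserve the remaining $n'\ge n/2$ reads for the tests. If $N=0$, the output is arbitrary.

**Generating candidates.** Identify the four letters with $\{\pm1\}^2$, and let $\chi$ be one of the two coordinates. Site $j$ is described by the unit vector
$$\mathbf v_j=k^{-1/2}\big(\chi(h_{1j}),\dots,\chi(h_{kj})\big)^\top\in\mathcal V:=\{\pm k^{-1/2}\}^k.$$
Let $x_{ij}=\chi(R_{ij})$ if read $i$ covers $j$, and $x_{ij}=0$ otherwise. Given a batch and a set $A$ of at most $1/p$ *anchor* sites, we estimate $G_{jl}=\mathbf v_j^\top\mathbf v_l$, for $l\in A$ and $j\ne l$, by
$$\hat G_{jl}=\frac{\sum_i x_{ij}x_{il}\,\mathbb 1\{\text{read }i\text{ covers no site of }A\setminus\{j,l\}\}}{N\theta^2p^2(1-p)^{|A\setminus\{j,l\}|}}.\tag{2}$$
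The sum runs over the batch, $0^0=1$, and $\hat G_{ll}=1$.

We use the following theorem of Alon and Naor [12]: a deterministic polynomial time algorithm finds, for any real matrix $\mathbf B$, sign vectors $\mathbf u,\mathbf u'$ with $\mathbf u^\top\mathbf B\mathbf u'\ge0.03\|\mathbf B\|_{\infty\to1}$.

Each round below measures the unresolved sites along a new direction in $\mathbb R^k$. That direction is unknown, so we try every point of the grid $\mathcal G=k^{-1/2}(\varepsilon\mathbb Z\cap[-1,1])^k$. Resolved sites are removed, so that common allele patterns do not mask rare ones.

**Algorithm 1: Candidate generation for one coordinate $\chi$**

*Initialization:* $S=[m]$, $\mathbf P=\mathbf 0$, and arbitrary $\hat{\mathbf v}_j\in\mathcal V$.

*For* $t=1,\dots,T$:

1. Record $(\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_m)$ as a candidate. If $S$ is empty, stop.
2. Draw a uniformly random $A\subseteq S$ of size $s=\min\{|S|,\lfloor1/p\rfloor\}$.
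3. From batch $2t-1$, form $\hat{\mathbf B}=(\hat G_{jl}-\hat{\mathbf v}_j^\top\mathbf P\hat{\mathbf v}_l)_{j,l\in A}$ and apply the Alon–Naor algorithm. Of its two output vectors, let $\mathbf w$ be one with the larger $\mathbf w^\top\hat{\mathbf B}\mathbf w$.
4. From batch $2t$, compute $y_{jt}=s^{-1}\sum_{l\in A}\hat G_{jl}w_l$ for $j\in S$.
5. Branch over all $\mathbf g_t\in\mathcal G$. For $j\in S$, let $\hat{\mathbf v}_j$ minimize $\max_{u\le t}|y_{ju}-\mathbf g_u^\top\mathbf v|$ over $\mathbf v\in\mathcal V$.
6. Set $\boldsymbol\Gamma=\sum_{u\le t}\mathbf g_u\mathbf g_u^\top$ and $\mathbf P=\boldsymbol\Gamma(\boldsymbol\Gamma+\lambda\mathbf I)^{-1}$. Remove from $S$ every $j$ with $\hat{\mathbf v}_j^\top(\mathbf I-\mathbf P)\hat{\mathbf v}_j\le1/(4k)$.

**Comparing two candidates.** Suppose $d(\mathbf H',\mathbf H'')=x\ge1$, and put
$$\ell=\log(2k^2),\qquad q=\min\{1,\ell/x\},\qquad\rho=\min\{1,p/q\}.$$
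For each reserved read $i$, form a set $J$ by independent random choices. If $q\le p$, keep each covered site with probability $q/p$. Otherwise, keep all covered sites and add each other site with probability $(q-p)/(1-p)$.

If the rows of $\mathbf H'$ and $\mathbf H''$ form the same multiset on $J$, set $X_i=0$. Otherwise, Lemma 5 provides a pattern $(c_j)_{j\in W}$, with $W\subseteq J$ and $|W|\le r$, that is carried by different fractions $f'$ and $f''$ of their rows. The pattern depends only on $J$, $\mathbf H'$ and $\mathbf H''$. Set
$$Y_i=\prod_{j\in W}\frac{\mathbb 1\{i\text{ covers }j\}\,(\mathbb 1\{R_{ij}=c_j\}-p_e/3)}{\rho\theta},\qquad X_i=\operatorname{sgn}(f'-f'')\Big(Y_i-\frac{f'+f''}2\Big).\tag{3}$$
Then $\mathbf H'$ wins if $\sum_iX_i>0$, and $\mathbf H''$ wins otherwise.

**Algorithm 2: PeelHap**

1. Run Algorithm 1 for both coordinates. Combine each candidate for the first with each candidate for the second to obtain a list of haplotype matrices.
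2. Compare each unordered pair of listed matrices at positive distance.
3. Score each matrix by its largest distance $d$ to a matrix that beats it, or by zero if none does. Return a matrix $\hat{\mathbf H}$ of smallest score.

Several ingredients have precedents. Extracting sign vectors from a residual matrix follows Frieze and Kannan [13], and Guédon and Vershynin [14] used the $\infty\to1$ norm for very sparse data. We bound the number of rounds by the determinant argument familiar from linear bandits [15]. Short distinguishing patterns underlie the partial identification method of [9], and random restrictions are used to compare collections of strings in [16]. The selection rule is Birgé's [17].

### Performance analysis of PeelHap

For $s\ge1$ and $x>0$, let $\psi_s(x)=x\exp(-x^{-s})$. This function is increasing, is at most $x$, and satisfies $c\,\psi_s(x)\le\psi_s(cx)$ for $c\ge1$. All theorems refer to the model above and are proved in Additional file 1.

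**Theorem 1.** *There is a numerical constant $C_0$ such that the following holds with*
$$K=C_0(k^{10}\theta^{-4}+k^5\theta^{-2r}),\qquad K'=C_0\theta^{-2}\log k.$$
*For all $n,m,p$ and every $\mathbf H$, PeelHap uses $2^{O(k^2\log^2k)}\mathrm{poly}(n,m)$ arithmetic operations and satisfies*
$$\mathbb E\{1-\mathrm{CPR}\}\le\frac{\mathbb E\,d(\hat{\mathbf H},\mathbf H)}m\le\delta_n:=3e^{-np/K}+\frac1m\psi_1\Big(\frac K{np^2}\Big)+\frac1m\psi_r\Big(\frac{K'}{pn^{1/r}}\Big).\tag{4}$$
*In particular,*
$$\mathbb E\{\mathrm{CPR}\}\ge1-3e^{-C_{\rm seq}/K}-\frac K{C_{\rm seq}C_{\rm snp}}-\frac{K'}{n^{1/r}C_{\rm snp}}.\tag{5}$$

For $p_e\le1/2$ we have $K=O(k^{10})$ and $K'=O(\log k)$. Each term of (4) is needed, even for error-free reads.

**Theorem 2.** *If $p\le1/2$ and $m\ge r$, then every estimator satisfies*
$$\max_{\mathbf H}\mathbb E\{1-\mathrm{CPR}\}\ge\frac1{22}\max\left\{e^{-2np},\ \min\Big\{\frac12,\frac1m\psi_1\Big(\frac1{4np^2}\Big)\Big\},\ \min\Big\{\frac1r,\frac1m\psi_r\Big(\frac1{2pn^{1/r}}\Big)\Big\}\right\}.$$

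**Remark 1.** The first term comes from uncovered sites. The second comes from heterozygous sites that no read links to another such site. The third comes from $r$ groups of sites whose joint phase is invisible to any read that misses a group.

The next theorem covers the other two quantities studied in [1]. Let $\hat{\mathbf V}$ encode the output of PeelHap, and let $\hat{\mathbf U}$ assign read $i$ to a row minimizing $D_i(\hat{\mathbf h}_a)$.

**Theorem 3.** *For all $n,m,p$ and every $\mathbf H$,*
$$\frac{\mathbb E\|\overline{\mathbf M}-\hat{\mathbf U}\hat{\mathbf V}^\top\|_F^2}{nm}\le\frac{8\log k}{\theta^2C_{\rm snp}}+\frac{25k}\theta\delta_n,\qquad\mathbb E\{\mathrm{MEC}\}\le(p_e+3k\delta_n)\,C_{\rm seq}m.$$

**Remark 2.** Under (1), the bounds printed in [1] are $O(\kappa^4p_ekm/C_{\rm snp})$ for the squared Frobenius error and $O(\kappa^4p_ek/(nC_{\rm snp}))$ for $1-\mathrm{CPR}$. These cannot hold without a further hypothesis. Take $k=2$, $n=m$ and $p=c/m$ with $c$ a large constant. Let $\mathbf h_1$ be uniform in $\{\mathsf A,\mathsf C\}^m$ and let $\mathbf h_2$ be its complement. With high probability, $\mu$ and $\kappa$ are bounded and (1) holds. Yet about $e^{-c}m$ sites are uncovered, and their phases are independent of the data. Every estimator therefore has errors of order $m^2$ and $1$, whereas the printed bounds are $O(m)$ and $O(1/m)$. Our proofs use no result of [1].

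For separated haplotypes, a standard reassignment and voting step, in the spirit of [18], makes the error exponentially small. Run PeelHap on $n_0<n$ reads. For each site $j$, assign each remaining read to a row of $\hat{\mathbf H}$ with the fewest disagreements outside $j$. Then estimate $h_{aj}$ by a plurality vote among the reads assigned to $a$.

**Theorem 4.** *Suppose that any two haplotypes differ in at least $\Delta m$ sites and that $\nu:=2k\exp(-\theta^2\Delta C_{\rm snp}/8)\le\theta/2$. Conditionally on an event of probability at least $1-20\delta_{n_0}/(\theta\Delta)$, the refined estimate satisfies*
$$\mathbb E\{1-\mathrm{CPR}\}\le3e^{-(n-n_0)pI_\nu/k},\qquad I_\nu=\Big(\sqrt{1-p_e-\nu}-\sqrt{p_e/3+\nu}\Big)^2.$$

**Remark 3.** Good conditioning implies separation. Suppose that $\overline{\mathbf M}$ has rank $k$ and no haplotype supplies more than $2n/k$ reads. Its singular values satisfy $\sigma_1^2\ge nm/k$ and $\sigma_k^2\le(2n/k)\,d_H(\mathbf h_a,\mathbf h_b)$ for $a\ne b$, so $\Delta=1/(2\kappa^2)$ is admissible. The hypothesis on $\nu$ becomes $C_{\rm snp}\ge16\kappa^2\theta^{-2}\log(4k/\theta)$. Unlike (1), it does not grow with the coverage.

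## Results and discussion

In this section, $k$ and $p_e$ are fixed, $p\le1/2$ and $m\ge r$.

### The minimax phasing error

Suppose that $np^2\le1$ and $C_{\rm seq}\ge K\log(C_{\rm seq}C_{\rm snp})$. Theorems 1 and 2 give
$$\inf_{\hat{\mathbf H}}\max_{\mathbf H}\mathbb E\{1-\mathrm{CPR}\}\asymp\min\left\{1,\ \frac1{C_{\rm snp}}\Big(\frac1{C_{\rm seq}}+\frac1{n^{1/r}}\Big)\right\}.$$
For diploids and triploids, $r=2$ and the term $1/C_{\rm seq}$ dominates throughout this range. For $k\ge4$, a second regime begins at $C_{\rm seq}\approx n^{1/r}$. In it, additional reads reduce the error only as $n^{-1/3}$ for ploidies 4 to 7, as $n^{-1/4}$ for ploidies 8 to 15, and so on.

### Consistent and exact assembly

As $m\to\infty$, the expected CPR can tend to one uniformly in $\mathbf H$ if and only if $C_{\rm seq}$, $C_{\rm seq}C_{\rm snp}$ and $n^{1/r}C_{\rm snp}$ all diverge. This allows $C_{\rm snp}$ to be bounded, or even to tend to zero.

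PeelHap recovers all haplotypes exactly with probability at least $1-m\delta_n$. This tends to one if $C_{\rm seq}\ge2K\log m$ and $np^r\to\infty$. If the haplotypes have a fixed separation $\Delta>0$ and $C_{\rm snp}\to\infty$, apply Theorem 4 with $n_0=\lceil n/\sqrt{C_{\rm seq}}\rceil$. Then $C_{\rm seq}\ge(1+\eta)k\log m/I_0$ suffices for any fixed $\eta>0$.

## Conclusion

For fixed ploidy and error rate, we have determined the worst-case phasing error under uniform sampling up to constants, including constants in the exponents. The rate is attained in polynomial time with no assumption on the haplotypes.

The guarantees are for PeelHap, whose large constants and exponential dependence on $k$ make it a theoretical procedure. It remains open whether a method as simple as AltHap attains the same rate. The best constant in the first exponent of (4), and the rate for reads that cover contiguous sites, are also left open.

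## Additional file 1: Proofs

### Candidate generation

Fix $\chi$, assume $N\ge1$, and put $\alpha=N\varepsilon^2\theta^4p^2/40$.

**Lemma 1.** *Fix $A$ with $1\le s=|A|\le1/p$.*

*(a) For fixed $j\in[m]$ and $\mathbf w\in\{\pm1\}^A$, we have $|\sum_{l\in A}(\hat G_{jl}-G_{jl})w_l|\le\varepsilon s$ except with probability at most $2e^{-\alpha s}$.*

*(b) If $\alpha s\ge3$, then $\|(\hat G_{jl}-G_{jl})_{j,l\in A}\|_{\infty\to1}\le\varepsilon s^2$ except with probability at most $2e^{-\alpha s}$.*

*Proof.* Given the origin, the sign reported at a covered site has mean $\theta$ times the true sign. Hence (2) is unbiased. Also, $(1-p)^{s-1}\ge1/e$. We use Bernstein's inequality: an average of $N$ independent copies of a variable with second moment at most $V$ and absolute value at most $M$ exceeds its mean by $t$ with probability at most
$$\exp\Big(-\frac{Nt^2}{2V+4Mt/3}\Big).\tag{6}$$

In (a), a read contributes only if it covers $j$ and exactly one site of $A\setminus\{j\}$. This has probability at most $sp^2$, and the read then contributes to one term. Apply (6) to both tails with $M=e/(\theta^2p^2)$, $V=sp^2M^2$ and $t=\varepsilon s$.

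In (b), the matrix is zero if $s=1$. Otherwise, fix two sign vectors. A read contributes to their bilinear form only if it covers exactly two sites of $A$. Taking $M=2e/(\theta^2p^2)$, $V=s^2p^2M^2/2$ and $t=\varepsilon s^2$ bounds the failure probability by $2e^{-\alpha s^2}$. A union bound over the $4^s$ pairs finishes the proof, since $\alpha(s-1)\ge3/2>\log4$. ∎

We analyze one branch of Algorithm 1. In round $t$, define
$$\boldsymbol\phi_t=s^{-1}\sum_{l\in A}w_l\mathbf v_l,$$
and follow the $\mathbf g_t\in\mathcal G$ obtained by rounding its coordinates toward zero. Both vectors have norm at most one, and $\|\mathbf g_t-\boldsymbol\phi_t\|\le\varepsilon$. This choice depends only on $\mathbf H$ and the past, so unused batches remain independent of it.

Call $j\in S$ *spoiled in round $t$* if $|y_{jt}-\boldsymbol\phi_t^\top\mathbf v_j|>\varepsilon$. A site is *clean* as long as it has never been spoiled. Write $\mathbf Q=\mathbf I-\mathbf P=\lambda(\boldsymbol\Gamma+\lambda\mathbf I)^{-1}$, with $\boldsymbol\Gamma=\mathbf 0$ initially. Both $\mathbf P$ and $\mathbf Q$ lie between $\mathbf 0$ and $\mathbf I$.

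**Lemma 2.** *At the start of a round, every clean $j\notin S$ has $\hat{\mathbf v}_j=\mathbf v_j$. Every clean $j\in S$ has*
$$\|\mathbf P^{1/2}(\hat{\mathbf v}_j-\mathbf v_j)\|\le\lambda,\qquad\mathbf v_j^\top\mathbf Q\mathbf v_j\ge1/(8k).$$

*Proof.* This holds initially. Consider a site that is in $S$ during round $t$ and is clean afterward, and drop its index. The true vector has objective at most $2\varepsilon$ in step 5. Thus $|\mathbf g_u^\top(\hat{\mathbf v}-\mathbf v)|\le4\varepsilon$ for all $u\le t$. Since the updated matrices satisfy $\mathbf P\preceq\boldsymbol\Gamma/\lambda$,
$$\|\mathbf P^{1/2}(\hat{\mathbf v}-\mathbf v)\|^2\le16\varepsilon^2T/\lambda\le\lambda^2.$$
If the site stays in $S$, then
$$\mathbf v^\top\mathbf Q\mathbf v=1-\mathbf v^\top\mathbf P\mathbf v\ge\hat{\mathbf v}^\top\mathbf Q\hat{\mathbf v}-2\lambda\ge1/(8k).$$
Suppose instead that it is removed and that $\eta=\|\hat{\mathbf v}-\mathbf v\|>0$. Then $\eta\ge2/\sqrt k$, and
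$$\frac{\eta^2}2=\hat{\mathbf v}^\top(\mathbf P+\mathbf Q)(\hat{\mathbf v}-\mathbf v)\le\lambda+\frac\eta{2\sqrt k}\le\lambda+\frac{\eta^2}4.$$
This gives $1/k\le\lambda$, a contradiction. Estimates at removed sites never change. ∎

Call a round *regular* if at most $\lambda s$ of its anchors were spoiled earlier and the norm bound in Lemma 1(b) holds in step 3.

**Lemma 3.** *The branch cannot complete $T$ regular rounds.*

*Proof.* In a regular round, take $\mathbf P$ and $\mathbf Q$ as at its start, and let $\mathbf B=(\mathbf v_j^\top\mathbf Q\mathbf v_l)_{j,l\in A}$. By Lemma 2, $|\hat{\mathbf v}_j^\top\mathbf P\hat{\mathbf v}_l-\mathbf v_j^\top\mathbf P\mathbf v_l|\le2\lambda$ when both sites are clean. There are at most $2\lambda s^2$ other pairs, and each contributes at most $2$. Since $\varepsilon\le\lambda$,
$$\|\hat{\mathbf B}-\mathbf B\|_{\infty\to1}\le7\lambda s^2.\tag{7}$$

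Put $\mathbf b_l=\mathbf Q^{1/2}\mathbf v_l$, and let $\boldsymbol\zeta$ be a standard Gaussian vector in $\mathbb R^k$. Then
$$\sqrt{2/\pi}\sum_{l\in A}\|\mathbf b_l\|=\mathbb E\sum_{l\in A}|\boldsymbol\zeta^\top\mathbf b_l|\le\sqrt k\max_{\mathbf u\in\{\pm1\}^A}\Big\|\sum_{l\in A}u_l\mathbf b_l\Big\|.$$
At least half of the anchors have $\|\mathbf b_l\|^2\ge1/(8k)$. Hence $\|\mathbf B\|_{\infty\to1}\ge s^2/(16\pi k^2)$.

By (7), the Alon–Naor vectors satisfy $\mathbf u^\top\hat{\mathbf B}\mathbf u'\ge59\lambda s^2$, and so $\mathbf u^\top\mathbf B\mathbf u'\ge52\lambda s^2$. As $\mathbf B$ is positive semidefinite, one of $\mathbf u^\top\mathbf B\mathbf u$ and $\mathbf u'^\top\mathbf B\mathbf u'$ is at least $52\lambda s^2$. Two more uses of (7) give $\mathbf w^\top\mathbf B\mathbf w\ge38\lambda s^2$. Therefore
$$\mathbf g_t^\top\mathbf Q\mathbf g_t\ge\boldsymbol\phi_t^\top\mathbf Q\boldsymbol\phi_t-2\varepsilon\ge36\lambda.$$

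The round thus multiplies $\det(\mathbf I+\boldsymbol\Gamma/\lambda)$ by $1+\mathbf g_t^\top\mathbf Q\mathbf g_t/\lambda>e$. Since $\operatorname{tr}\boldsymbol\Gamma\le T$, completing $T$ regular rounds would give $e^T<(1+T/(k\lambda))^k$. But $x=T/k$ satisfies both $e^{x/2}\ge1/\lambda$ and $e^{x/2}\ge1+x$. Hence $e^x\ge1+x/\lambda$, a contradiction. ∎

**Lemma 4.** *Let $\beta=2\log(6T^2/\lambda)$, and suppose $\alpha\lfloor1/p\rfloor\ge\beta$. The expected number of wrong sites in the best candidate of Algorithm 1 is at most*
$$me^{-\alpha/(4p)}+4\psi_1(\beta/\alpha).$$

*Proof.* Let $S_t$ denote $S$ at the start of round $t$. Let $\tau$ be the first $t$ for which $|S_t|\le\beta/\alpha$ or round $t$ is not regular. By Lemma 3, $\tau\le T$. Let $Z_t$ count the sites spoiled before round $t$. By Lemma 2, the candidate recorded in round $\tau$ has at most $|S_\tau|+Z_\tau$ wrong sites.

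Put $s(x)=\min\{x,\lfloor1/p\rfloor\}$. Let $\Psi$ be the maximum of $xe^{-\alpha s(x)}$ over integers $x\in(\beta/\alpha,m]$, or zero if there are none. All such $x$ satisfy $\alpha s(x)\ge\beta\ge4$.

The event $\mathcal E_t=\{\tau\ge t,\ |S_t|>\beta/\alpha\}$ is determined before round $t$. On it, Lemma 1(a) bounds the conditional expected number of sites spoiled in that round by $2\Psi$. Consequently, $\mathbb EZ_\tau\le2T\Psi$.

On $\mathcal E_t$, Markov's inequality for the random anchors and Lemma 1(b) bound the conditional probability of an irregular round by
$$\frac{Z_t}{\lambda|S_t|}+2e^{-\alpha s(|S_t|)}.$$
Multiply by $|S_t|$, use $Z_t\le Z_\tau$ on $\mathcal E_t$, and sum over $t$. This gives $\mathbb E|S_\tau|\le\lfloor\beta/\alpha\rfloor+T(2T\Psi/\lambda+2\Psi)$. Hence
$$\mathbb E\{|S_\tau|+Z_\tau\}\le\lfloor\beta/\alpha\rfloor+e^{\beta/2}\Psi\le\lfloor\beta/\alpha\rfloor+\max_{x\in[m]}xe^{-\alpha s(x)/2}.$$

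If $x>1/p$, then $s(x)\ge1/(2p)$, so the expression being maximized is at most $me^{-\alpha/(4p)}$. If $1\le x\le1/p$, it is at most $(4/\alpha)e^{-\alpha/4}\le\psi_1(\beta/\alpha)$. Finally, $\lfloor y\rfloor\le e\,\psi_1(y)$ for all $y>0$. ∎

### Candidate selection

The next lemma is the standard halving argument (compare [9]).

**Lemma 5.** *Given two different multisets of $k$ strings on the same sites, one can find in polynomial time a pattern on at most $r$ sites that occurs with different multiplicities in them.*

*Proof.* Start with the set of at most $2k$ strings whose multiplicities differ. While two or more remain, choose a site at which they are not all equal, and keep those carrying a least frequent letter among the letters present there. Each step at least halves the set. After at most $\lfloor\log_2(2k)\rfloor=r$ steps, one string remains. Among all strings that match the chosen letters, it alone has different multiplicities. ∎

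**Lemma 6.** *Fix $\mathbf H'$ and $\mathbf H''$ with $d(\mathbf H',\mathbf H'')=x\ge1$. If one of them is within distance $x/(8k\ell)$ of $\mathbf H$, it loses with probability at most*
$$\exp\Big(-\frac{n\theta^{2r}\min\{1,px/\ell\}^r}{1200k^2}\Big).$$

*Proof.* Suppose the close matrix is $\mathbf H'$; the other case follows by changing signs. The set $J$ contains each site independently with probability $q$, independently of the read's origin and errors. Given $J$, its sites are covered independently with probability $\rho$. Hence $\mathbb E\{Y_i\mid J\}=f$, the fraction of true haplotypes carrying the chosen pattern.

Two rows at distance at least $x$ agree on $J$ with probability at most $(1-q)^x\le1/(2k^2)$. So, with probability at least $1/2$, the set $J$ distinguishes every such pair with one row in $\mathbf H'$ and one in $\mathbf H''$. The restricted multisets then differ, since matching equal restrictions would give $d(\mathbf H',\mathbf H'')<x$. Whenever they differ,
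$$\mathbb E\{X_i\mid J\}\ge\frac{|f'-f''|}2-|f-f'|\ge\frac1{2k}-|f-f'|.$$

Match the rows of $\mathbf H$ and $\mathbf H'$ optimally. Then $|f-f'|$ is at most the fraction of matched pairs that disagree on $J$. That fraction has mean at most $q\,d(\mathbf H,\mathbf H')\le1/(8k)$. Thus $\mathbb EX_i\ge1/(8k)$.

Put $L=(\rho\theta^2)^{-r}\ge1$. By (3), $|Y_i|\le L$ and $\mathbb E\{Y_i^2\mid J\}\le L$, so $|X_i|\le2L$ and $\mathbb EX_i^2\le4L$. Now (6) gives
$$\mathbb P\Big\{\sum_iX_i\le0\Big\}\le\exp\Big(-\frac{n'}{600k^2L}\Big).$$
It remains to use $n'\ge n/2$ and $\rho\ge\min\{1,px/\ell\}$. ∎

### Proof of Theorem 1

We have $T=O(k\log k)$, $\varepsilon^{-2}=O(k^7\log k)$ and $\beta=O(\log k)$. The list has at most $\Lambda=(T|\mathcal G|^T)^2$ members, and $1\le\log\Lambda=O(k^2\log^2k)$. Each round of a branch, and each comparison, costs $2^{O(k)}\mathrm{poly}(n,m)$ operations. This proves the operation count.

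Put $K_1=320T\beta\varepsilon^{-2}\theta^{-4}=O(\theta^{-4}k^8\log^3k)$. For a sufficiently large $C_0$,
$$K\ge72k\ell K_1,\qquad K\ge1200k^2\theta^{-2r}(1+\log\Lambda).\tag{8}$$
If $np<K$, then $\delta_n>1$ and (4) is trivial. Assume $np\ge K$. Then $N\ge n/(8T)$, so $\alpha/\beta\ge np^2/K_1$ and $\alpha\lfloor1/p\rfloor\ge\beta$.

Let $\mathbf H^*$ be a listed matrix closest to $\mathbf H$, at distance $d^*$. Lemma 4 applies to both coordinates $\chi$, with the true row order in each case. Therefore
$$\mathbb Ed^*\le2me^{-np/K_1}+8\psi_1\big(K_1/(np^2)\big).\tag{9}$$

Let $\Sigma$ be the score of $\mathbf H^*$. If $\hat{\mathbf H}$ and $\mathbf H^*$ are at positive distance, one beats the other, so their distance is at most the larger of their scores. That score is $\Sigma$. Hence $d(\hat{\mathbf H},\mathbf H)\le d^*+\Sigma$.

Condition on the list. For integers $x\ge\max\{1,8k\ell d^*\}$, a union bound shows that $\mathbb P\{\Sigma\ge x\}$ is at most $\Lambda$ times the bound in Lemma 6. Define
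$$x_1=\frac\ell{p\theta^2}\Big(\frac{2400k^2\log\Lambda}n\Big)^{1/r}.$$
Summing the tail probabilities over $x\in[m]$ and then averaging over the list gives
$$\mathbb E\Sigma\le8k\ell\,\mathbb Ed^*+m\Lambda e^{-n\theta^{2r}/(1200k^2)}+\sum_{x\ge1}\min\big\{1,\Lambda^{1-2(x/x_1)^r}\big\}.$$
Each summand is at most $\exp(1-(x/x_1)^r)$. The sum is therefore at most
$$e\exp(-x_1^{-r}/2)\int_0^\infty e^{-(x/x_1)^r/2}\,dx\le e\,\psi_r(2^{1/r}x_1)\le\psi_r(4x_1).$$
Since $k^{1/r}\le2$, we have $4x_1\le K'/(pn^{1/r})$ for a sufficiently large $C_0$. Together with (9), this yields
$$\mathbb E\,d(\hat{\mathbf H},\mathbf H)\le18k\ell me^{-np/K_1}+m\Lambda e^{-n\theta^{2r}/(1200k^2)}+72k\ell\,\psi_1\Big(\frac{K_1}{np^2}\Big)+\psi_r\Big(\frac{K'}{pn^{1/r}}\Big).$$

If $c\ge1$, $b>0$ and $y\ge K\ge b(1+\log c)$, then $ce^{-y/b}\le e^{-y/K}$. By (8) and $n\ge np\ge K$, each of the first two terms is thus at most $me^{-np/K}$. The third is at most $\psi_1(K/(np^2))$. This proves (4), and (5) follows from $\psi_s(x)\le x$. ∎

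### Proof of Theorem 2

In each construction, $\mathbf H$ is random, and we define $\mathbf H'$ so that $(\mathbf H,\text{reads})$ and $(\mathbf H',\text{reads})$ have the same law. By the triangle inequality, every estimator then satisfies
$$\mathbb E\,\bar d(\hat{\mathbf H},\mathbf H)\ge\tfrac12\mathbb E\,\bar d(\mathbf H,\mathbf H').\tag{10}$$
To *flip* a site is to exchange $\mathsf A$ and $\mathsf C$ there. All entries not specified below are $\mathsf A$. We use $1-y\ge e^{-2y}$ for $0\le y\le1/2$.

*Uncovered sites.* Let all rows equal one uniformly random string in $\{\mathsf A,\mathsf C\}^m$. Obtain $\mathbf H'$ by flipping every uncovered site. The right side of (10) is $m(1-p)^n/2\ge me^{-2np}/2$.

*Unlinked sites.* Put $x=1/(4np^2)$ and $s=\max\{1,\lfloor\min\{x,m/2\}\rfloor\}$. Form a word of length $2s$ whose first $s$ letters are uniform in $\{\mathsf A,\mathsf C\}$ and whose other letters are $\mathsf A$. On the first $2s$ sites, let $\lfloor k/2\rfloor$ rows carry this word and $\lfloor k/2\rfloor$ rows carry its flip. If $k$ is odd, the last row carries $\mathsf G$ on these sites.

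Call $j\le s$ *isolated* if no read covers both $j$ and another of the first $2s$ sites. This has probability at least $e^{-4np^2s}=e^{-s/x}$. Obtain $\mathbf H'$ by flipping all isolated sites. Given the sets of covered sites, this preserves the prior. It also preserves the law of the reads, because a read covering an isolated site depends on that site only through its allele counts.

If $u\le s$ sites are flipped, each of the $2\lfloor k/2\rfloor\ge2k/3$ rows without $\mathsf G$ is at distance at least $\min\{u,2s-u\}=u$ from every row of $\mathbf H'$. So the right side of (10) is at least $se^{-s/x}/3$.

If $x<1$, then $s=1$ and $se^{-s/x}\ge\psi_1(x)$. If $x\ge1$, then $se^{-s/x}\ge\min\{x,m/2\}/(2e)$. Either case gives the second term.

*Parity.* We use a block version of the even-versus-odd example familiar from population recovery. Put $x=1/(2pn^{1/r})$ and $s=\max\{1,\lfloor\min\{x,m/r\}\rfloor\}$, so that $ps\le1/2$. Choose $r$ disjoint blocks of $s$ sites, and encode a word in $\{\mathsf A,\mathsf C\}^r$ by repeating each letter across its block.

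With equal probabilities, let the first $2^{r-1}$ rows encode all words with an even number of $\mathsf C$'s, or all words with an odd number. The remaining rows carry $\mathsf G$ on the blocks. Since $k/2<2^{r-1}\le k$, the two possible matrices have $\bar d\ge s/2$. Their rows form the same multiset once any one block is deleted.

Let $\mathbf H'$ be the other matrix if no read meets all the blocks, and let $\mathbf H'=\mathbf H$ otherwise. The first event has probability at least $(1-(ps)^r)^n\ge e^{-(s/x)^r}$. The right side of (10) is therefore at least $se^{-(s/x)^r}/4$. By the same two cases as before, this is at least $\min\{\psi_r(x),m/r\}/(8e)$, and $8e<22$. ∎

### Proof of Theorem 3

If $C_{\rm seq}<1$, then $\delta_n>1$ and both bounds are trivial. Otherwise, align $\hat{\mathbf H}$ with $\mathbf H$ optimally and put $d=d(\hat{\mathbf H},\mathbf H)$. At most $kd$ sites contain a wrong entry. Let $w_i$ count those covered by read $i$, and let $N_j$ count the reads covering site $j$. Then
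$$\sum_iw_i\le2C_{\rm seq}kd+\sum_j(N_j-2C_{\rm seq})_+.$$
Since $y_+\le2^y$ and $\mathbb E2^{N_j}\le e^{C_{\rm seq}}$, each term of the last sum has mean at most $e^{-C_{\rm seq}/3}\le\delta_n$. Thus
$$\mathbb E\sum_iw_i\le3kC_{\rm seq}m\delta_n.\tag{11}$$
The MEC bound follows from $\min_aD_i(\hat{\mathbf h}_a)\le D_i(\mathbf h_{z_i})+w_i$.

Now condition on $z_i=a$. At a site where $\mathbf h_a$ and $\mathbf h_b$ differ, the contribution $X$ to $D_i(\mathbf h_b)-D_i(\mathbf h_a)$ satisfies $|X|\le1$, $\mathbb EX=p\theta$ and $\mathbb EX^2\le p$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{-\theta X/2}\le e^{-p\theta^2/4}.\tag{12}$$
Define
$$\xi_i=\max_b\Big\{\tfrac12p\theta\,d_H(\mathbf h_a,\mathbf h_b)-D_i(\mathbf h_b)+D_i(\mathbf h_a)\Big\}.$$
By (12), $\mathbb Ee^{\theta\xi_i/2}\le k$. Jensen's inequality gives $\mathbb E\xi_i\le2\theta^{-1}\log k$.

If read $i$ is assigned to $b$, then $D_i(\mathbf h_b)-D_i(\mathbf h_a)\le2w_i$. Its contribution to the squared Frobenius error is therefore
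$$2d_H(\mathbf h_a,\hat{\mathbf h}_b)\le2d+\frac4{p\theta}(\xi_i+2w_i).$$
Sum over $i$, and use (4), (11) and $2+24k/\theta\le25k/\theta$. ∎

### Proof of Theorem 4

By Theorem 1 and Markov's inequality, $d=d(\hat{\mathbf H},\mathbf H)\le\theta\Delta m/20$ holds with the stated probability. Condition on such an $\hat{\mathbf H}$, align its rows, and fix a site $j$.

Consider a remaining read with origin $a$, and let $b\ne a$. Outside $j$, there are at least $\Delta m-2d-1$ sites at which $\hat{\mathbf h}_a$ and $\hat{\mathbf h}_b$ are both correct and differ. Inequality (12) applies at these sites. At most $2d$ sites have an error in either row, and each contributes a factor of at most $e^{p\theta}$ to the exponential moment. All other sites contribute a factor of one. The read is therefore assigned to $b$ with probability at most
$$\exp\Big(-\frac{p\theta^2}4(\Delta m-2d-1)+2dp\theta\Big)\le2e^{-\theta^2\Delta C_{\rm snp}/8}=\frac\nu k.$$

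Given the origin, the assignment is independent of the observation at $j$. A read thus votes for the correct value of $h_{aj}$ with probability at least $\omega_+=p(1-p_e-\nu)/k$. It votes for a specified wrong value with probability at most $\omega_-=p(p_e/3+\nu)/k$. We have $\omega_+\ge\omega_->0$, because $0<\nu\le\theta/2$.

The exponential Markov inequality with base $\sqrt{\omega_+/\omega_-}$ shows that the wrong value gets at least as many votes as the correct one with probability at most
$$\big(1-(\sqrt{\omega_+}-\sqrt{\omega_-})^2\big)^{n-n_0}\le e^{-(n-n_0)pI_\nu/k}.$$
Sum over the three wrong values, and average over $a$ and $j$. ∎

## Abbreviations

CPR: Correct phasing rate; MEC: Minimum error correction; SNP: Single nucleotide polymorphism
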